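\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}

\title{One Excluded Point: A Short Proof of Optimal\\
Partial Identification with Invalid Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables (IVs) can be informative about a causal effect even when they are invalid, provided that their covariance with the structural residual lies in a known set. The main theorem behind the \texttt{budgetIV} method says that the preimage of this set under an observable affine function is an optimal answer: it is sound, it is complete, and it uses a minimal statistic. We give a short, self-contained proof. Completeness follows by replacing one noise variable, without inverting any structural equation. Minimality, previously supported only by a parameter count, follows by applying a competing method to a constraint that excludes a single point. We also show that the printed definition of completeness must be read in the usual sense of sharp identification for minimality to hold.
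\end{abstract}

\section{INTRODUCTION}

When a treatment $X$ and an outcome $Y$ share unobserved causes, their association does not reveal what an intervention on $X$ would do. Instrumental variables offer a remedy. These are covariates $Z$ that (A1) carry information about $X$, (A2) share no hidden cause with $Y$, and (A3) act on $Y$ only by way of $X$ \citep{angrist1996}. The last two conditions are hard to defend in practice. One may instead assume that violations are small \citep{conley2012} or affect a minority of the candidates \citep{kang2016}.

\citet{penn2025} treat such relaxations together, by confining a vector of residual covariances to an arbitrary set $\Gamma$. Their main result (their Thm.~2) gives a map from $\Gamma$ and two cross-covariances to a set of causal parameters, and asserts that this map is \textit{sound}, \textit{complete} and \textit{minimal}.

However, their proof is more involved than necessary in one place and informal in another. For completeness, it solves each of three structural equations for its noise term, separates out values of probability zero, and assembles a joint law from Dirac kernels. For minimality, it counts the real parameters in the formula for the map. This count does not show that the input of every competing map determines those parameters.

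We derive all three properties from one observation: the pairs (causal parameter, residual covariance) compatible with an observed law form the graph of an affine function $h$. The identified set is therefore $h^{-1}(\Gamma)$. Conversely, a method that computes these preimages determines $h$, since the constraint ``anything but $v$'' excludes $\theta$ exactly when $h(\theta)=v$. The proof uses nothing beyond linearity of covariance.

Sect.~\ref{sec:setup} sets out the model and states the theorem. Sect.~\ref{sec:related} credits earlier arguments, and Sect.~\ref{sec:discussion} comments on scope. The entire proof is in Appx.~\ref{app:proof}. Appx.~\ref{app:additional} contains two side results on which it does not depend.

\section{PROBLEM SETUP}\label{sec:setup}

We observe candidate instruments $Z\in\R^{d_Z}$, treatments $X\in\R^{d_X}$ and an outcome $Y\in\R$. Fix a measurable feature map $\Phi$ with values in $\R^{d_\Phi}$. A structural equation model (SEM) $m$ consists of a joint law for the noise $(\epsilon_z,\epsilon_x,\epsilon_y)$ and equations
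\begin{align}
Z&:=f_z(\epsilon_z),\label{eq:Z}\\
X&:=f_x(Z,\epsilon_x),\label{eq:X}\\
Y&:=\theta(m)\cdot\Phi(X)+g_y(Z,\epsilon_y).\label{eq:Y}
\end{align}
The target is the causal parameter $\theta(m)\in\R^{d_\Phi}$. As in the theorem of \citet{penn2025}, the class $\M$ contains all such SEMs for which the covariances below exist and are finite. In particular, the measurable functions $f_z,f_x,g_y$ and the dependence among the noise terms are unrestricted. We write $P_m$ for the law of $(X,Y,Z)$ under $m$. The letters $P,Q$ always denote laws of this form.

\subsection{The Sensitivity Parameter}

Violations of (A2) and (A3) are measured by the latent vector
\[
\gamma(m):=\cov\big(g_y(Z,\epsilon_y),Z\big)\in\R^{d_Z}.
\]
A \textit{constraint} is any set $\Gamma\subseteq\R^{d_Z}$, and it is \textit{true} in $m$ if $\gamma(m)\in\Gamma$. On the observable side, let
\[
\beta_\Phi:=\cov_P(\Phi(X),Z),\qquad \beta_y:=\cov_P(Y,Z),\qquad s(P):=(\beta_\Phi,\beta_y),
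\]
where $\beta_\Phi$ is a $d_\Phi\times d_Z$ matrix. These are the coefficients of the affine function
\begin{equation}\label{eq:h}
h_P(\theta):=\cov_P\big(Y-\theta\cdot\Phi(X),Z\big)=\beta_y-\theta\cdot\beta_\Phi .
\end{equation}
We keep the label (B1) of \citet{penn2025} for the association condition $\beta_\Phi\neq0$.

\subsection{Defining Optimality}

A \textit{statistic} $s'$ is any function of the observed law. A \textit{solution map} $\T'$ with input $s'$ assigns a set $\T'(\Gamma,s'(P))\subseteq\R^{d_\Phi}$ to each constraint and each value of the statistic.

\begin{definition}[\textbf{Soundness}]
$\T'$ is \textit{sound} if $\theta(m)\in\T'(\Gamma,s'(P_m))$ whenever $\Gamma$ is true in $m$.
\end{definition}

\begin{definition}[\textbf{Completeness}]\label{def:complete}
A \textit{witness} for $\theta$ at $(\Gamma,P)$ is a model $m\in\M$ with $\theta(m)=\theta$ such that
\[
\text{(W1)}\quad P_m=P,\qquad\qquad\text{(W2)}\quad\gamma(m)\in\Gamma .
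\]
$\T'$ is \textit{complete at} $(\Gamma,P)$ if every $\theta\in\T'(\Gamma,s'(P))$ has a witness there. It is \textit{complete} if this holds at every pair. It is \textit{complete for true constraints} if this holds at the pairs $(\Gamma,P_m)$ with $\Gamma$ true in $m$.
\end{definition}

A sound and complete map is \textit{sharp}: it returns the identified set in the sense of \citet{manski2003}.

\begin{definition}[\textbf{Minimality}]
A sharp map with input $s$ is \textit{minimal} if the input $s'$ of every sharp map determines $s$, that is, $s=f\circ s'$ for some function $f$.
\end{definition}

\paragraph{Relation to the original definitions.}
Conditions (W1) and (W2) express sharpness as \citet{penn2025} describe it in their abstract and argue for it in their Appx.~A.2. Their printed Def.~2 asks less of a witness: it omits (W2) and matches only the statistic in (W1). Our completeness thus implies theirs. Taken literally, however, the printed wording would call a map that excludes nothing sharp, and minimality would be false (Appx.~\ref{app:definitions}).

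There are also two ways to quantify over constraints. Their minimality argument varies $\Gamma$ freely. Their definitions use only true constraints, and their setup lists (B1) among the assumptions. We prove the theorem under both conventions.

\begin{theorem}[\textbf{Optimal solution map}; \citealp{penn2025}]\label{thm:main}
On $\M$, with all sets $\Gamma\subseteq\R^{d_Z}$ as constraints, the map
\[
\T\big(\Gamma,(\beta_\Phi,\beta_y)\big):=\{\theta\in\R^{d_\Phi}:\beta_y-\theta\cdot\beta_\Phi\in\Gamma\}
\]
is sound, complete and minimal. Moreover, on the models satisfying (B1), $s$ is determined by the input of every sound map that is merely complete for true constraints.
\end{theorem}

The original hypothesis $d_\Phi\le d_Z$ is not needed. Condition (B1) enters only the last sentence, where it cannot be dropped (Appx.~\ref{app:definitions}).

\section{RELATED WORK}\label{sec:related}

The theorem is due to \citet{penn2025}, and our one-line proof of soundness is theirs. We know of no later proof of the full statement.

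Proving sharpness by letting the error term absorb a change of coefficient is a standard device. For linear models with componentwise bounds on IV violations, sharp sets are given by \citet[Thm.~1 of the arXiv version]{masten2021}. \citet[Appx.~A.1]{apfel2022} follow their argument, defining the violation as the covariance of the instruments with the candidate residual. \citet{watson2024} give sharp bounds under norm constraints. The residual $y-\theta\cdot\Phi(x)$ also appears as an example in step (Y) of the proof of \citet{penn2025}. We claim no novelty for this device. Our simplification is to use it on the original probability space, which removes their steps (Z) and (X) and the construction of the joint law.

The excluded-point proof of minimality is, to our knowledge, new. Its pattern is familiar from minimal sufficiency \citep{lehmann1950}: show that two inputs which a competing statistic fails to separate are not separated by the proposed one either.

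With several treatments, \citet{mei2026} view each instrument as a hyperplane of candidate effects and give conditions for point identification. Appx.~\ref{app:count} uses the same picture, together with the textbook basis exchange argument \citep{oxley2011}.

\section{DISCUSSION}\label{sec:discussion}

The proof needs one property of the model class: it must be closed under replacing the outcome noise by $Y-\theta\cdot\Phi(X)$. The equations for $Z$ and $X$ are never altered, so restrictions on $f_z$ and $f_x$ leave the argument intact. Restrictions on $g_y$ or on the range of the outcome can break closure. \citet[Appx.~B.1]{penn2025} discuss such classes separately.

Minimality concerns methods that handle the whole family of constraints. A method for a smaller family may need less. For example, if $\Gamma=-\Gamma$, as holds for budget constraints, then $\T(\Gamma,s)=\T(\Gamma,-s)$ and the overall sign of $s$ is superfluous.

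\appendix

\section{PROOF OF THM.~\ref{thm:main}}\label{app:proof}

\paragraph{Soundness.}
In any model $m$, Eq.~\eqref{eq:Y} gives $g_y(Z,\epsilon_y)=Y-\theta(m)\cdot\Phi(X)$. Taking the covariance with $Z$,
\begin{equation}\label{eq:graph}
\gamma(m)=h_{P_m}\big(\theta(m)\big).
\end{equation}
So $\gamma(m)\in\Gamma$ implies $\theta(m)\in\T(\Gamma,s(P_m))$.

\paragraph{Completeness.}
Given $P$ and $\theta$, take any model with observed law $P$. Its variables $X,Y$ are functions of its noise, and hence so is $\epsilon_y':=Y-\theta\cdot\Phi(X)$. Let $m_{P,\theta}$ be the SEM with noise $(\epsilon_z,\epsilon_x,\epsilon_y')$, the same Eqs.~\eqref{eq:Z} and \eqref{eq:X}, and outcome
\[
Y':=\theta\cdot\Phi(X)+\epsilon_y' .
\]
Then $Y'=Y$ pointwise. Since the noise terms may be dependent, $m_{P,\theta}$ belongs to $\M$. It has observed law $P$ and causal parameter $\theta$, so $\gamma(m_{P,\theta})=h_P(\theta)$ by Eq.~\eqref{eq:graph}. It is therefore a witness for $\theta$ at $(\Gamma,P)$ whenever $h_P(\theta)\in\Gamma$.

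\paragraph{Minimality.}
Let $\T'$ be sharp with input $s'$, and suppose $s'(P)=s'(Q)$. Fix $\theta$ and exclude one point:
\[
\Gamma:=\R^{d_Z}\setminus\{h_Q(\theta)\}.
\]
By Eq.~\eqref{eq:graph}, $\theta$ has no witness at $(\Gamma,Q)$. Completeness at this pair gives
\[
\theta\notin\T'(\Gamma,s'(Q))=\T'(\Gamma,s'(P)).
\]
By soundness, $\Gamma$ is then false in $m_{P,\theta}$, which says $h_P(\theta)=h_Q(\theta)$. As $\theta$ was arbitrary, the affine functions $h_P$ and $h_Q$ have the same coefficients, so $s(P)=s(Q)$. Thus $f(s'(P)):=s(P)$ is well defined, and $s=f\circ s'$.

For the last sentence of the theorem, note that completeness was used only at $(\Gamma,Q)$, and only models with law $P$ or $Q$ were involved. Under (B1), $h_Q$ is not constant, so $h_Q(\theta')\in\Gamma$ for some $\theta'$. Then $\Gamma$ is true in $m_{Q,\theta'}$, and completeness for true constraints suffices. \qed

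\section{ADDITIONAL THEOREMS}\label{app:additional}

\subsection{Why the Definitions Cannot Be Weakened}\label{app:definitions}

\begin{theorem}[\textbf{Failure of minimality under weaker definitions}]
Let $d_X=d_Z=d_\Phi=1$ and $\Phi(x)=x$. In each case below, some map is sound and complete for true constraints, yet its input does not determine $s$.
\begin{enumerate}
\item[(a)] (W2) is dropped, or (W1) is weakened to $s'(P_m)=s'(P)$, or both. This holds with or without (B1).
\item[(b)] (W1) and (W2) are kept, but (B1) is not imposed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $s'$ constant and $\T'\equiv\R$, which is sound. Let $\Gamma$ be true in $m$ and fix $\theta$. If (W2) is dropped, $m_{P_m,\theta}$ is a witness. If (W1) is weakened, change the coefficient in Eq.~\eqref{eq:Y} to $\theta$ and keep the rest of $m$. This preserves $\gamma$, $\beta_\Phi$ and $s'$, so it gives a witness. But $s$ is not constant, even under (B1): with $Z$ standard normal, $X=Z$ and $Y=aX$, we have $s=(1,a)$.

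(b) Let $s'=s$ and $\T'=\T$ when $\beta_\Phi\ne0$. Otherwise let $s'$ be a fixed symbol $\star$, and put $\T'(\Gamma,\star)=\R$. If $\beta_\Phi=0$ and $\Gamma$ is true in $m$, then $h_{P_m}$ is constantly $\gamma(m)\in\Gamma$, so $\T$ also returns $\R$. Hence $\T'$ agrees with $\T$ on true constraints. With $X,Z$ independent standard normals and $Y=aZ$, we have $s=(0,a)$ but $s'=\star$ for every $a$.
\end{proof}

\subsection{Counting Solutions under an $L_0$-norm Constraint}\label{app:count}

The cardinality bound of \citet[Thm.~3]{penn2025} also has a short proof. Write $n=d_Z$ and $d=d_\Phi$. If at most $b\le n-d$ candidates are invalid, the identified set is $F:=\{\theta:\lVert h_P(\theta)\rVert_0\le b\}$.

\begin{theorem}[\textbf{Size of a finite solution set}]
If $\beta_\Phi$ has no zero column and $F$ is finite, then
\[
|F|\le\frac{1}{n-b-d+1}\binom{n}{d}.
\]
\end{theorem}

\begin{proof}
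Call a set of $d$ indices a \textit{basis} if the corresponding columns of $\beta_\Phi$ are linearly independent. For $\theta\in F$, the set $S_\theta:=\{i:h_P(\theta)_i=0\}$ has at least $n-b$ elements. Its columns span $\R^d$, since otherwise $F$ would contain a line through $\theta$. Choose a basis $B\subseteq S_\theta$. Each $i\in S_\theta\setminus B$ has a nonzero column, so it can replace some element of $B$ to give another basis. Thus $S_\theta$ contains at least $n-b-d+1$ distinct bases. The $d$ equations indexed by a basis have a unique solution, so no basis lies in $S_\theta$ for two values of $\theta$. There are at most $\binom nd$ bases in total.
\end{proof}

With $x:=(n-d+1)/(n-b-d+1)\ge1$, this bound equals $\binom{n}{d-1}x/d$, while the earlier one is $\binom{n}{d-1}\lfloor x\rfloor$. For $d=1$ they agree after rounding down. For $d\ge2$ we have $x/d\le x/2<\lfloor x\rfloor$, so the earlier bound holds but is not tight. Both bounds need the finiteness hypothesis. If $h_P(\theta)=(\theta_1,\theta_1,\theta_2)$ and $b=1$, then $\beta_\Phi$ has full rank and no zero column, yet $F$ is the line $\theta_1=0$.

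\end{document}
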